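# Unregularized Least Squares Is Well Posed and Optimal for Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The most direct estimator of a partially observed low-rank matrix minimizes the squared error over all matrices of the given rank. This problem may have no solution. Existing guarantees for noisy completion avoid the difficulty by adding a constraint or a penalty, or by following the iterates of a particular algorithm. We show that no such modification is needed in the standard random model. Suppose that $C\mu rn\log^3n$ entries of a $\mu$-incoherent $n\times n$ matrix of rank $r$ are observed with Gaussian noise. Under a signal-to-noise condition, the least squares problem has a unique global minimizer with high probability. Its squared error is within a factor $1+\varepsilon$ of the risk of an oracle that knows the tangent space. Neither the assumptions nor the bound involve the condition number. For worst-case noise, we determine the distance to the nearest instance without a minimizer, up to a logarithmic factor. The proofs rest on a stability inequality that holds for every competing matrix of rank $r$, however large or coherent.

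## 1 Introduction

Recovering a low-rank matrix from a noisy sample of its entries is a basic problem in machine learning and statistics, with applications to collaborative filtering, computer vision and principal component analysis with missing data. The classical approach is to fit a matrix of the prescribed rank by least squares (Srebro and Jaakkola, 2003). Two lines of research bear on this approach: 1) statistical recovery guarantees and 2) well-posedness.

The study of recovery guarantees began with Candès and Recht (2009). Without noise, nuclear norm minimization succeeds from $O(\mu rn\log^2n)$ entries (Chen, 2015). With noise, the bounds of Koltchinskii et al. (2011) and Negahban and Wainwright (2012) contain a term that does not vanish with the noise level. Chen et al. (2020) removed this term, and Chen et al. (2019) attained the optimal constant by debiasing. Both need a sample size at least quadratic in the rank and polynomial in the condition number. Analyses of the nonconvex objective typically penalize large rows of the factors (Keshavan et al., 2010; Sun and Luo, 2016; Ge et al., 2016). Ma et al. (2020) dispense with the penalty by showing that gradient descent stays in an incoherent region, but their analysis does not describe the objective outside that region.

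The study of well-posedness shows why this region matters. The least squares infimum need not be attained (Gillis and Glineur, 2011), and standard algorithms can then diverge (Tanner et al., 2019). Over the complex numbers a minimizer exists for almost all data (Qi et al., 2020), but that argument does not apply over the reals and gives no error bound. Algebraic results on unique completability, such as those of Király et al. (2015), concern generic matrices observed without noise.

To our knowledge, the question between these two lines has remained open. *In the standard statistical model, does the plain least squares estimator exist, and is it accurate?* The obstacle is that incoherence is assumed for the target only. A competing matrix of rank $r$ can be arbitrarily large on entries that the sample never sees.

### 1.1 This paper

We consider the model
$$Z=L^*+E,\qquad L^*=U\Sigma V^\top\in\mathbb R^{n\times n}.$$
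Here $L^*$ has rank $r$, singular value decomposition $U\Sigma V^\top$, smallest nonzero singular value $\sigma_{\min}$ and condition number $\kappa$. Each entry of $Z$ is observed independently with probability $p$, and $\Omega$ is the observed set. We study the problem
$$\min_{\operatorname{rank}(L)\le r}\ f(L),\qquad f(L)=\|\mathcal P_\Omega(Z-L)\|_F^2. \tag{1}$$
For Gaussian noise this is maximum likelihood. We prove three results under the sampling condition $np\gtrsim\mu r\log^3n$.

First, let $E$ have independent $N(0,\sigma^2)$ entries, with $\sigma$ below an explicit threshold. Then (1) has a unique solution $\widehat L$, every minimizing sequence converges to it, and
$$\|\widehat L-L^*\|_F^2\le(1+\varepsilon)\,\sigma^2r(2n-r)/p .$$
By comparison, Chen et al. (2020) require $np\gtrsim\kappa^4\mu^2r^2\log^3n$ for the nuclear norm estimator.

Second, every matrix of rank at most $r$ that is close to $L^*$ on $\Omega$ is close to $L^*$ outside a controlled number of rows and columns.

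Third, the smallest perturbation of the observed entries that destroys the minimizer has Frobenius norm $p\,\sigma_{\min}$, up to a factor $\log^{3/2}n$.

The main step is to replace an error matrix $H$ by $PHQ$, for diagonal matrices $P,Q$ chosen from $H$. This can only reduce the error on the sample. We show that the rescaled matrix is a tangent vector plus a remainder whose factors have small rows, and that all such matrices are visible on $\Omega$.

### 1.2 Notations and organization

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius, nuclear and entrywise maximum norms. The largest Euclidean norm of a row of $A$ is $\|A\|_{2,\infty}$, and $A_S$ is the submatrix with rows in $S$. The map $\mathcal P_\Omega$ sets entries outside $\Omega$ to zero, and $\Omega_i=\{j:(i,j)\in\Omega\}$. Throughout, $n\ge2$ and
$$\Lambda=\log^3n .$$
The letters $C,c$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

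Section 2 describes how (1) can fail and introduces the rescaling. Section 3 states the results and outlines the proof. Section 4 concludes, and Appendix A contains the proofs.

## 2 Least squares and rescaling matrices

### 2.1 How a minimizing sequence escapes

Let $u,v$ be the last columns of $U,V$, which correspond to $\sigma_{\min}$. Let $v_0$ agree with $v$ on $\Omega_1$ and vanish elsewhere. Let $V'$ be $V$ with its last column replaced by $v-v_0$. For a vector $w$ supported on $\Omega_1$, define
$$L_t=L^*-\sigma_{\min}uv^\top+(\sigma_{\min}u+t^{-1}e_1)(v-v_0+tw)^\top. \tag{2}$$
This matrix has rank at most $r$. Its diverging part $t^{-1}e_1(v-v_0)^\top$ vanishes on $\Omega$, so
$$\mathcal P_\Omega L_t\longrightarrow\mathcal P_\Omega(U\Sigma V'^\top+e_1w^\top)\qquad(t\to0). \tag{3}$$
Thus changing about $np$ columns leaves one row free to diverge. A global stability statement must allow for such exceptional rows and columns, and the task is to count them.

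### 2.2 Rescaling rows and columns

**Definition 1.** Let $\tau>0$. A *$\tau$-rescaling* of $H\in\mathbb R^{n\times n}$ is a matrix $M=PHQ$, where $P,Q$ are diagonal with diagonal entries in $(0,1]$, such that
$$\big[MM^\top(I+MM^\top)^{-1}\big]_{ii}\le\tau,\qquad\big[M^\top M(I+M^\top M)^{-1}\big]_{jj}\le\tau \tag{4}$$
for all $i,j$, with equality on $\mathcal I=\{i:P_{ii}<1\}$ and $\mathcal J=\{j:Q_{jj}<1\}$, respectively.

**Proposition 1.** *Every $H$ has a $\tau$-rescaling. Every $\tau$-rescaling satisfies $|\mathcal I|,|\mathcal J|\le\|M\|_F^2/\tau$.*

The quantities in (4) are ridge leverage scores. Reweighting a few rows to cap leverage scores is due to Cohen et al. (2015, 2017) and is related to the scaling of Forster (2002). Proposition 1 is a two-sided version.

## 3 Main theoretical results

### 3.1 Technical preparations

We assume that
$$\|U\|_{2,\infty}^2,\ \|V\|_{2,\infty}^2\le\nu^2:=\mu r/n,\qquad np\ge C_0\,\mu r\Lambda. \tag{5}$$
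A large $C_0$ forces $n$ to be large. Let $T=\{XV^\top+UY^\top:X,Y\in\mathbb R^{n\times r}\}$ be the tangent space at $L^*$. It has dimension $r(2n-r)$, and $\mathcal P_T$ is the orthogonal projector onto it. We use the following known facts.

**Lemma 1.** *Fix $\varepsilon\in(0,1)$, and assume (5) with $C_0$ large enough in terms of $\varepsilon$. With probability at least $1-Cn^{-10}$:*

*(a) every row and column has between $np/2$ and $2np$ observed entries;*

*(b) the indicator matrix of $\Omega$ satisfies $\|\mathbf 1_\Omega-p\mathbf 1\mathbf 1^\top\|\lesssim\sqrt{np}$;*

*(c) $\|\mathcal P_T\mathcal P_\Omega\mathcal P_T-p\mathcal P_T\|\le\varepsilon p$;*

*(d) $\|\mathcal P_\Omega E\|\lesssim\sigma\sqrt{np}$, if $E$ is independent of $\Omega$ with independent $N(0,\sigma^2)$ entries.*

Part (a) is Chernoff's bound, and (c) is Theorem 4.1 of Candès and Recht (2009). Parts (b) and (d) follow from Bandeira and van Handel (2016). Parts (a), (b) and (c) imply, respectively,
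$$\|\mathcal P_\Omega(AB^\top)\|_F\le\sqrt{2np}\,\|A\|_F\|B\|_{2,\infty}, \tag{6}$$
$$\|(\mathcal P_\Omega-p)(AB^\top)\|\lesssim\sqrt{np}\,\|A\|_{2,\infty}\|B\|_{2,\infty}, \tag{7}$$
$$\|V_{\Omega_i}\|^2\le2p, \tag{8}$$
for all $A,B$ and $i$, together with their transposed versions. For (7), expand $AB^\top$ over the columns of $A$ and $B$ and apply Cauchy–Schwarz. For (8), apply (c) to matrices $e_ix^\top V^\top$.

### 3.2 Main results

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $C_0,c_0>0$, depending only on $\varepsilon$, with the following property. Assume (5), and let $E$ be independent of $\Omega$ with independent $N(0,\sigma^2)$ entries. Put $\chi=\mu r$ if $np\ge C_0\mu^2r^2$, and $\chi=\mu r^2$ otherwise. Suppose that*
$$\sigma\sqrt{n/p}\le c_0\,\sigma_{\min}/\sqrt{\chi+\Lambda}. \tag{9}$$
*Then, with probability at least $1-n^{-8}$, problem (1) has a unique minimizer $\widehat L$, and*
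$$\|\widehat L-L^*\|_F^2\le(1+\varepsilon)\frac{\sigma^2r(2n-r)}p,\qquad\|\widehat L-L^*\|_{\max}\lesssim\sigma\sqrt{\frac{\mu r(\chi+\log n)}{np}}. \tag{10}$$
*Moreover, every $L$ of rank at most $r$ satisfies*
$$f(L)-f(\widehat L)\ge cp\,\min\big\{\|L-\widehat L\|_F^2,\ p\sigma_{\min}^2/\Lambda\big\}. \tag{11}$$

To interpret (10), consider the oracle of Candès and Plan (2010), which knows $T$ and runs linear least squares on it. Given $\Omega$, its risk is $\sigma^2$ times the trace of the inverse of $\mathcal P_T\mathcal P_\Omega\mathcal P_T$ on $T$. By Lemma 1(c), this is at least $\sigma^2r(2n-r)/((1+\varepsilon)p)$. So the leading constant in (10) is that of the oracle.

Chen et al. (2020) assume $\sigma\sqrt{n/p}\lesssim\sigma_{\min}/\sqrt{\kappa^4\mu r\log n}$. In their sampling regime $\chi=\mu r$, so (9) covers their noise range up to a factor $\log n$.

The next two results concern $\Omega$ alone and make no assumption on the noise distribution.

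**Theorem 2.** *Assume (5) with a large absolute constant $C_0$. With probability at least $1-Cn^{-10}$, the following holds for every $L$ of rank at most $r$. With $\eta=p^{-1/2}\|\mathcal P_\Omega(L-L^*)\|_F$, there are $\mathcal I,\mathcal J\subseteq[n]$ such that*
$$|\mathcal I|+|\mathcal J|\le\frac{C\Lambda\eta^2}{p\,\sigma_{\min}^2},\qquad\|(L-L^*)_{\mathcal I^c\times\mathcal J^c}\|_F\le C\eta. \tag{12}$$

Taking $\eta=0$ shows that $L^*$ is the only completion of rank at most $r$. Exact recovery by the nuclear norm does not imply this, since it does not exclude a second such completion with larger nuclear norm.

**Theorem 3.** *Assume (5) with a large absolute constant $C_0$. With probability at least $1-Cn^{-10}$:*

*(a) For every $E$ with $\|\mathcal P_\Omega E\|_F\le c\,p\sigma_{\min}/\sqrt\Lambda$, problem (1) has a minimizer. Every minimizer satisfies $\|\widehat L-L^*\|_F\lesssim\|\mathcal P_\Omega E\|_F/\sqrt p$.*

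*(b) If $p\le1/8$, there is an $E$ with $\|\mathcal P_\Omega E\|_F\le3p\sigma_{\min}$ for which (1) has no minimizer.*

The bound in (a) avoids the factor $\sqrt n$ in the worst-case bound of Candès and Plan (2010). Part (b) shows that Theorem 1 cannot follow from the size of the noise alone. Gaussian noise has $\|\mathcal P_\Omega E\|_F\approx\sigma n\sqrt p$, which under (9) can exceed $p\sigma_{\min}$ by a factor of order $\sqrt{n/(\chi+\Lambda)}$.

### 3.3 Outline of proof

The results follow from three further theorems. For matrices of compatible sizes, put
$$\Xi=\|X\|_F^2+\|Y\|_F^2+\|AD\|_F^2+\|DB^\top\|_F^2 .$$

**Theorem 4 (Sampling Inequality).** *Assume (5) with $C_0$ large, and fix $\tau\in[\nu^2,1]$. With probability at least $1-n^{-10}$, every matrix $H=XV^\top+UY^\top+ADB^\top$ with $\|A\|_{2,\infty}^2,\|B\|_{2,\infty}^2\le\tau$ satisfies*
$$\|\mathcal P_\Omega H\|_F^2\ge\frac p{400}\|H\|_F^2-C\tau\Lambda\,\Xi .$$

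The size of $D$ is unrestricted. The proof uses the PAC-Bayesian change of measure, as in margin bounds (Langford and Shawe-Taylor, 2002) and lower bounds on quadratic forms (Oliveira, 2016). The inequality is related to the optimistic rates of Srebro et al. (2010).

**Theorem 5 (Decomposition).** *Let $\sigma_{\min}=1$. Suppose that $\tilde U,\tilde V\in\mathbb R^{n\times r}$ have singular values in $[3/4,5/4]$ and rows of norm at most $2\sqrt\tau$. Let $\operatorname{rank}(L)\le r$, and let $M$ be a $\tau$-rescaling of $L-\tilde U\Sigma\tilde V^\top$. Then*
$$M=X\tilde V^\top+\tilde UY^\top+ADB^\top,$$
*where $\|A\|_{2,\infty}^2,\|B\|_{2,\infty}^2\le\tau$ and $\Xi+\|ADB^\top\|_*\lesssim\|M\|_F^2$.*

Together these give stability around every center close to $L^*$. They also turn stationarity into global optimality.

**Theorem 6 (Global Certificate).** *There are absolute constants $C_0,\varepsilon_0,c_1>0$ such that, under (5), the following holds with probability at least $1-Cn^{-10}$. Let $\tilde L=\tilde U\Sigma\tilde V^\top$ be any matrix with*
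$$\|\tilde U-U\|_{2,\infty},\ \|\tilde V-V\|_{2,\infty}\le\varepsilon_0/\sqrt n .$$
*Let $L$ be any matrix of rank at most $r$, and put $\eta=p^{-1/2}\|\mathcal P_\Omega(L-\tilde L)\|_F$.*

*(a) The conclusion (12) holds with $\tilde L$ in place of $L^*$.*

*(b) For any $Z$, suppose that $R=\mathcal P_\Omega(Z-\tilde L)$ satisfies $R\tilde V=0$, $R^\top\tilde U=0$ and $\|R\|\le c_1p\sigma_{\min}/\sqrt\Lambda$. Then $f(L)-f(\tilde L)\ge p\eta^2/2$.*

Theorem 2 is part (a) with $\tilde L=L^*$. For Theorem 1, we construct a stationary point that satisfies (b). The construction uses a leave-one-out argument, a technique applied to matrix completion by Ma et al. (2020) and Chen et al. (2020). We run it in coordinates where $\Sigma$ appears only through $\Sigma^{-1}$, which removes the condition number.

## 4 Conclusions and future work

We showed that rank-constrained least squares is well posed in the standard model of matrix completion. It attains the oracle error from a sample size linear in the rank, up to logarithmic factors. Instances without a minimizer lie at distance about $p\sigma_{\min}$ from the noiseless data, yet Gaussian noise of much larger norm avoids them with high probability.

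Several questions remain. Our results describe the global minimizer, and we give no polynomial-time algorithm that finds it throughout the regime (5). We do not know whether the factor $\chi$ in (9) can be removed, or whether $\log^3n$ can be replaced by $\log n$. It would also be useful to understand (1) when the weakest component is buried in the noise, and when some observed entries are grossly corrupted.

## References

- A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
- E. J. Candès and Y. Plan. Matrix completion with noise. *Proc. IEEE*, 2010.
- E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
- Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2015.
- Y. Chen, J. Fan, C. Ma and Y. Yan. Inference and uncertainty quantification for noisy matrix completion. *PNAS*, 2019.
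- Y. Chen, Y. Chi, J. Fan, C. Ma and Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.*, 2020.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- M. B. Cohen, C. Musco and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
- R. Ge, J. D. Lee and T. Ma. Matrix completion has no spurious local minimum. *NeurIPS*, 2016.
- N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.
- R. H. Keshavan, A. Montanari and S. Oh. Matrix completion from noisy entries. *JMLR*, 2010.
- F. J. Király, L. Theran and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 2015.
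- V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.
- J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NeurIPS*, 2002.
- C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
- S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR*, 2012.
- R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields*, 2016.
- Y. Qi, M. Michałek and L.-H. Lim. Complex best $r$-term approximations almost always exist in finite dimensions. *Appl. Comput. Harmon. Anal.*, 2020.
- N. Srebro and T. Jaakkola. Weighted low-rank approximations. *ICML*, 2003.
- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
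- R. Sun and Z.-Q. Luo. Guaranteed matrix completion via non-convex factorization. *IEEE Trans. Inf. Theory*, 2016.
- J. Tanner, A. Thompson and S. Vary. Matrix rigidity and the ill-posedness of robust PCA and matrix completion. *SIAM J. Math. Data Sci.*, 2019.

## Appendix A.

We prove Proposition 1 first, then Theorems 4, 5 and 6 (the last contains Theorem 2), and finally Theorems 3 and 1.

### Proof of Proposition 1

Minimize
$$\tfrac12\log\det(I+MM^\top)-\tau\log\det P-\tau\log\det Q,\qquad M=PHQ,$$
over diagonal $P,Q$ with diagonal entries in $(0,1]$. All three terms are nonnegative, and the objective tends to infinity when an entry tends to zero. So a minimizer exists.

The derivative with respect to $\log P_{ii}$ is $[MM^\top(I+MM^\top)^{-1}]_{ii}-\tau$. At the minimizer it is nonpositive, and it vanishes if $P_{ii}<1$. The same argument applies to $Q$. Finally,
$$\tau|\mathcal I|\le\operatorname{tr}\,MM^\top(I+MM^\top)^{-1}\le\|M\|_F^2,$$
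and likewise for $\mathcal J$. ∎

### Proof of Theorem 4

By scaling $X,Y,D$ we may assume $\Xi=1$. Absorbing the singular vectors of $D$ into $A$ and $B$, we may write $ADB^\top=\sum_td_ta_tb_t^\top$, where $d_t\ge0$ and $a_t,b_t$ are the columns of $A,B$. Then
$$\|X\|_F^2+\|Y\|_F^2+\sum_td_t^2(\|a_t\|^2+\|b_t\|^2)=1,\qquad\|H\|_{\max}\le2\sqrt\tau .$$

Consider the levels $\theta=2^{-k}\sqrt\tau$, for $0\le k\le\lceil\log_2n\rceil$. Fix a level. Put $w=\theta/(C_1\log n)$, with $C_1$ a large absolute constant, and $K=n^5$.

*Step 1: a prior.* Let $\pi$ be the standard Gaussian law of matrices $G,G'\in\mathbb R^{n\times r}$ and vectors $g_l,g_l'\in\mathbb R^n$, $l\le K$. Define
$$\Psi=\frac w{\sqrt\tau}(GV^\top+UG'^\top)+w\sum_{l\le K}l^{-1/2}g_lg_l'^\top,\qquad S=\{(i,j):|\Psi_{ij}|>\theta\}.$$
For a fixed set $S$,
$$\mathbb E_\Omega\, e^{p|S|/2-|S\cap\Omega|}=\big[e^{p/2}(1-p+p/e)\big]^{|S|}\le1.$$
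By Markov's inequality, $\mathbb E_\pi e^{p|S|/2-|S\cap\Omega|}\le n^{11}$ with probability at least $1-n^{-11}$. On this event, the Donsker–Varadhan inequality gives
$$\tfrac p2\,\mathbb E_{\pi'}|S|\le\mathbb E_{\pi'}|S\cap\Omega|+\mathrm{KL}(\pi'\|\pi)+11\log n \tag{13}$$
for all laws $\pi'$. The event does not depend on $H$. We take a union bound over the levels.

*Step 2: a posterior.* Let $h(k)=\sum_{l\le k}l^{-1/2}$, so that $h(k)\ge\sqrt k$. Let $K_t$ be the largest integer in $[0,K]$ with $h(K_t)\le\tau d_t/w$. Then $K_t\le\tau^2d_t^2/w^2$.

Take independent standard Gaussians $\xi_{tl}$. Define $\pi'$ by adding the following shifts to an independent sample $(G,G',g_l,g_l')$ from $\pi$:
$$\frac{\sqrt\tau}wX,\qquad\frac{\sqrt\tau}wY,\qquad\frac1{\sqrt\tau}\sum_{t:K_t\ge l}\xi_{tl}a_t,\qquad\frac1{\sqrt\tau}\sum_{t:K_t\ge l}\xi_{tl}b_t.$$
By convexity, the divergence is at most half the expected squared norm of the shift. Hence
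$$\mathrm{KL}(\pi'\|\pi)\le\frac\tau{2w^2}(\|X\|_F^2+\|Y\|_F^2)+\frac1{2\tau}\sum_tK_t(\|a_t\|^2+\|b_t\|^2)\le\frac\tau{2w^2}.$$

*Step 3: under $\pi'$, each entry of $\Psi$ is close to that of $H$.* We have
$$H-\mathbb E_{\pi'}\Psi=\sum_t\big(d_t-wh(K_t)/\tau\big)a_tb_t^\top .$$
If $K_t<K$, the coefficient lies in $[0,w/\tau]$. By the row bounds on $A$ and $B$, these terms together contribute at most $w$ to each entry. If $K_t=K$, the coefficient lies in $[0,d_t]$ and $d_t\ge w\sqrt K/\tau$. These terms contribute at most
$$\frac\tau{w\sqrt K}\sum_td_t^2\|a_t\|\|b_t\|\le\frac\tau{w\sqrt K}\le w,$$
because $\tau/w^2\le4C_1^2n^2\log^2n\le n^{5/2}$ for large $n$.

The fluctuation $\Psi_{ij}-\mathbb E_{\pi'}\Psi_{ij}$ is a Gaussian of variance at most $2w^2$ plus $w\sum_ll^{-1/2}(\zeta_l-\mathbb E\zeta_l)$. The $\zeta_l$ are independent, and each is a product of two centered Gaussians of variance at most $2$. Also $\sum_{l\le K}1/l\le1+5\log n$. Bernstein's inequality for subexponential variables therefore bounds the fluctuation by $Cw\log n$, except with probability $n^{-2}$. For $C_1$ large,
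$$\pi'\big(|\Psi_{ij}-H_{ij}|>\theta/2\big)\le n^{-2}.$$

*Step 4: summing over levels.* Let $N_\theta$ count all entries with $|H_{ij}|>2\theta$. Let $N_\theta^\Omega$ count the observed entries with $|H_{ij}|>\theta/2$. Step 3 gives $\mathbb E_{\pi'}|S|\ge N_\theta/2$ and $\mathbb E_{\pi'}|S\cap\Omega|\le N_\theta^\Omega+1$. Multiplying (13) by $\theta^2\le\tau$, we obtain
$$\tfrac p4\theta^2N_\theta\le\theta^2N_\theta^\Omega+C\tau\log^2n.$$
Entries no larger than twice the smallest level contribute at most $4\tau$ to $\|H\|_F^2$. Every other entry satisfies $2\theta<|H_{ij}|\le4\theta$ for some level. Thus
$$\|H\|_F^2\le4\tau+16\sum_\theta\theta^2N_\theta .$$
Summing a geometric series gives $\sum_\theta\theta^2N_\theta^\Omega\le\frac{16}3\|\mathcal P_\Omega H\|_F^2$. Since there are $O(\log n)$ levels, the theorem follows. ∎

### Proof of Theorem 5

Write $M=P(L-\tilde U\Sigma\tilde V^\top)Q$ and $m=\|M\|_F$. Call a matrix *admissible* if it equals $ADB^\top$ with
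$$\|A\|_{2,\infty},\|B\|_{2,\infty}\lesssim\sqrt\tau,\qquad\|AD\|_F,\|DB^\top\|_F\lesssim m,\qquad\|ADB^\top\|_*\lesssim m^2.$$
A sum of a bounded number of admissible matrices is admissible: concatenate the outer factors and take $D$ block diagonal. Constants in the row bounds can be moved into $D$. We use two sufficient conditions.

1. The matrix $ADB^\top$ is admissible if $\|D\|\lesssim1$ and both $A,B$ have rows $O(\sqrt\tau)$ and Frobenius norm $O(m)$.
2. A matrix is admissible if it has rank $O(m^2)$, spectral norm $O(1)$, and all rows and columns of norm $O(\sqrt\tau)$. Indeed, if its compact SVD is $U_0S_0V_0^\top$, take $A=U_0S_0$, $D=S_0^{-1}$ and $B=V_0S_0$. Then $\|AD\|_F^2$ and $\|DB^\top\|_F^2$ both equal the rank.

*Step 1: large singular values.* Write $M=M_1+M_2$, where $M_1$ collects the singular values above $1/8$. Then $\operatorname{rank}(M_1)\le64m^2$ and $\|M_1\|_*\le8m^2$. By (4), the singular vector matrices of $M_1$ have squared row norms at most $65\tau$. So the SVD of $M_1$ shows that it is admissible. Again by (4), every row and column of $M_2$ has squared norm at most $2\tau$. Also $\|M_2\|\le1/8$.

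*Step 2: the rescaled center.* The matrix $(P-I)\tilde U$ is supported on the rows in $\mathcal I$. By Proposition 1, its squared Frobenius norm is at most $4\tau|\mathcal I|\le4m^2$. Write it as $F_1+F$, where $F_1$ collects the singular values above $1/4$. Then
$$\operatorname{rank}(F_1)\le64m^2,\quad\|F\|\le\tfrac14,\quad\|F\|_F\le2m,\quad\|F\|_{2,\infty}\le2\sqrt\tau .$$
The last bound holds because $F$ is $(P-I)\tilde U$ multiplied on the right by an orthogonal projector. Split $(Q-I)\tilde V=G_1+G$ in the same way.

The matrices $\tilde U+F$ and $\tilde V+G$ have smallest singular value at least $1/2$. Hence
$$L_1=(\tilde U+F)\Sigma(\tilde V+G)^\top$$
has rank $r$, and its $r$th singular value is at least $1/4$. It differs from $P\tilde U\Sigma\tilde V^\top Q$ by a matrix of rank at most $128m^2$. Since $\operatorname{rank}(PLQ)\le r$,
$$\operatorname{rank}(L_1+M_2)\le r+192m^2. \tag{14}$$

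*Step 3: a Schur complement.* Take orthonormal bases $U_1=(\tilde U+F)K_U$ and $V_1=(\tilde V+G)K_V$ of the column and row spaces of $L_1$. Then $\|K_U\|,\|K_V\|\le2$, so $U_1$ and $V_1$ have rows $O(\sqrt\tau)$. Put $\Pi_U=I-U_1U_1^\top$, $\Pi_V=I-V_1V_1^\top$ and
$$J=U_1^\top(L_1+M_2)V_1,\quad X_1=\Pi_UM_2V_1,\quad Y_0=M_2^\top U_1,\quad Y_1=\Pi_VY_0.$$
Then $\|J^{-1}\|\le8$. The rows of $\Pi_UM_2$ and $\Pi_VM_2^\top$ are $O(\sqrt\tau)$. So $X_1,Y_0,Y_1$ have rows $O(\sqrt\tau)$, spectral norm at most $1/8$, and Frobenius norm at most $m$.

The Schur complement
$$N=\Pi_UM_2\Pi_V-X_1J^{-1}Y_1^\top$$
has rank $\operatorname{rank}(L_1+M_2)-r$, which is at most $192m^2$ by (14). It therefore satisfies condition 2. Finally,
$$M_2=X_1V_1^\top+U_1Y_0^\top+X_1J^{-1}Y_1^\top+N.$$
With $X=X_1K_V^\top$ and $Y=Y_0K_U^\top$, this becomes
$$M=X\tilde V^\top+\tilde UY^\top+\big(XG^\top+FY^\top+X_1J^{-1}Y_1^\top+N+M_1\big).$$
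The first three terms in parentheses satisfy condition 1, and $\|X\|_F,\|Y\|_F\le2m$. ∎

### Proof of Theorem 6

Scale so that $\sigma_{\min}=1$. Put $\tau=c_2p/\Lambda$, with $c_2$ a small absolute constant. For $C_0\ge1/c_2$ we have $\nu^2\le\tau$. We work on the events of Lemma 1(a) and Theorem 4.

Let $H=L-\tilde L$, let $M=PHQ$ be a $\tau$-rescaling of $H$, and put $m=\|M\|_F$. For $\varepsilon_0\le1/4$ the hypotheses of Theorem 5 hold, since $\nu\ge n^{-1/2}$. Take its decomposition, and set
$$N=X(\tilde V-V)^\top+(\tilde U-U)Y^\top .$$
Then $\|N\|_F\lesssim\varepsilon_0m$, and (6) gives $\|\mathcal P_\Omega N\|_F\lesssim\varepsilon_0\sqrt p\,m$. Theorem 4 applies to $M-N$ and yields
$$\|\mathcal P_\Omega(M-N)\|_F^2\ge\frac p{400}(1-C\varepsilon_0)^2m^2-Cc_2\,pm^2 .$$
For $c_2$ and $\varepsilon_0$ small, it follows that $\|\mathcal P_\Omega M\|_F\ge c\sqrt p\,m$. Since $|M_{ij}|\le|H_{ij}|$ for all $i,j$, this and Proposition 1 give
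$$m\lesssim\eta,\qquad k:=|\mathcal I|+|\mathcal J|\le2m^2/\tau\lesssim\Lambda\eta^2/p .$$
As $H=M$ on $\mathcal I^c\times\mathcal J^c$, part (a) follows.

For (b), we have $f(L)-f(\tilde L)=p\eta^2-2\langle R,H\rangle$. The stationarity conditions give
$$|\langle R,M\rangle|=|\langle R,ADB^\top\rangle|\lesssim\|R\|\,m^2 .$$
The matrix $H-M$ is supported on $k$ rows and columns, and it is entrywise no larger than $H$ in absolute value. On those rows and columns $R$ has Frobenius norm at most $\sqrt k\|R\|$. Since $R$ is supported on $\Omega$,
$$|\langle R,H-M\rangle|\le\sqrt k\,\|R\|\,\|\mathcal P_\Omega H\|_F\lesssim\sqrt\Lambda\,\|R\|\,\eta^2 .$$
Hence $|\langle R,H\rangle|\le p\eta^2/4$ when $c_1$ is small. ∎

### Proof of Theorem 3

(a) If $\operatorname{rank}(L)\le r$ and $f(L)\le f(L^*)$, then $\eta\le2\|\mathcal P_\Omega E\|_F/\sqrt p$ in Theorem 2. For $c$ small, the first bound in (12) is below one, so $\mathcal I=\mathcal J=\emptyset$. Thus $\|L-L^*\|_F\lesssim\|\mathcal P_\Omega E\|_F/\sqrt p$. The sublevel set is nonempty, closed and bounded, so it contains a minimizer.

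(b) We use the notation of Section 2.1 and the event of Lemma 1 with $\varepsilon=1/2$. Since $|\Omega_1|>r$, we can choose $w$ supported on $\Omega_1$, with $\|w\|\le p\sigma_{\min}$, such that $w_{\Omega_1}$ is outside the column space of $V'_{\Omega_1}$. Let $Z=U\Sigma V'^\top+e_1w^\top$. By (8), $\|v_0\|^2\le2p\le1/4$. Since $uv_0^\top\in T$,
$$\|\mathcal P_\Omega(Z-L^*)\|_F\le\sigma_{\min}\sqrt{2p}\,\|v_0\|+\|w\|\le3p\sigma_{\min}.$$
By (3), the infimum in (1) is zero. We show that it is not attained.

Let $U^\circ$ be $U$ with its first row set to zero, and let $L^\circ=U^\circ\Sigma V'^\top$. When $\|v_0\|\le1/2$, both $U^\circ$ and $V'$ have smallest singular value at least $1/2$. Then $L^\circ$ has rank $r$ and is $4\mu$-incoherent.

Form $\Omega^\circ$ from $\Omega$ by resampling the first row independently. The matrix $L^\circ$ depends only on $\Omega_1$, so it is independent of $\Omega^\circ$. Apply Theorem 2 conditionally on $\Omega_1$. With probability at least $1-Cn^{-10}$, no other matrix of rank at most $r$ agrees with $L^\circ$ on $\Omega^\circ$.

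Suppose that $L$ has rank at most $r$ and agrees with $Z$ on $\Omega$. Setting its first row to zero gives a matrix that agrees with $L^\circ$ on $\Omega^\circ$, and hence equals $L^\circ$. So the other rows of $L$ span the $r$-dimensional column space of $V'$, and the first row must lie in it too. Restricting that row to $\Omega_1$ contradicts the choice of $w$. ∎

### Proof of Theorem 1

Scale so that $\sigma_{\min}=1$. We may assume that $\varepsilon\le\varepsilon_0$ is below a small absolute constant, and it suffices to prove (10) with $1+C\varepsilon$. We work on the event of Lemma 1.

For $\vartheta=(X,Y)\in(\mathbb R^{n\times r})^2$, put $\tilde U=U+X\Sigma^{-1}$ and $\tilde V=V+Y\Sigma^{-1}$. Then
$$H:=\tilde U\Sigma\tilde V^\top-L^*=H_T+N,\qquad H_T=XV^\top+UY^\top,\qquad N=X\Sigma^{-1}Y^\top.$$
Let $\rho$ be the largest row norm of $X$ and $Y$, and let $\gamma=\|X\|+\|Y\|$. On the compact convex set $\mathcal C=\{\vartheta:\rho\le\varepsilon/\sqrt n\}$, where $\gamma\le2\varepsilon$, define
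$$F(\vartheta)=\tfrac12\|\mathcal P_\Omega(H-E)\|_F^2+\tfrac p2\|\Gamma\|_F^2,\qquad\Gamma=U^\top X-Y^\top V.$$
The constraint and the penalty serve only the analysis. We will show that both are inactive at the minimizer. With $G=\mathcal P_\Omega(H-E)$, the gradients are
$$\nabla_XF=G\tilde V+pU\Gamma,\qquad\nabla_YF=G^\top\tilde U-pV\Gamma^\top. \tag{15}$$
Expanding the squares gives, for all $X,Y$,
$$\|H_T\|_F^2+\|\Gamma\|_F^2\ge\|X\|_F^2+\|Y\|_F^2=:\|\vartheta\|_F^2. \tag{16}$$

*Step 1: strong convexity.* Write $G=pH+W$, where $W=(\mathcal P_\Omega-p)H-\mathcal P_\Omega E$. On $\mathcal C$ we have $\rho\le\nu$. So (7) and Lemma 1(d), followed by (5) and (9), give
$$\|W\|\le C\sqrt{np}\,(\nu\rho+\sigma)\le\varepsilon p/\sqrt\Lambda. \tag{17}$$
In particular $\|G\|\lesssim\varepsilon p$. The second derivative of $F$ in a direction $\dot\vartheta=(\dot X,\dot Y)$ is
$$\|\mathcal P_\Omega(\dot X\tilde V^\top+\tilde U\dot Y^\top)\|_F^2+2\langle G,\dot X\Sigma^{-1}\dot Y^\top\rangle+p\|U^\top\dot X-\dot Y^\top V\|_F^2 .$$
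By (6), replacing $\tilde U,\tilde V$ with $U,V$ changes the first norm by $O(\varepsilon\sqrt p\,\|\dot\vartheta\|_F)$. The middle term is $O(\varepsilon p\|\dot\vartheta\|_F^2)$. By Lemma 1(c) and (16), the second derivative is at least $\frac p2\|\dot\vartheta\|_F^2$.

Let $\hat\vartheta$ be the minimizer of $F$ on $\mathcal C$. Hats denote values at $\hat\vartheta$. Comparison with $\vartheta=0$ gives
$$\hat\gamma\le2\|\hat\vartheta\|_F\lesssim\|\nabla F(0)\|_F/p\lesssim\sigma\sqrt{nr/p}. \tag{18}$$

*Step 2: a spectral bound.* The constraints are Euclidean balls on the rows. Hence $\nabla_XF(\hat\vartheta)=-D\hat X$ for a nonnegative diagonal matrix $D$. By (15),
$$\nabla_XF=p(I+UU^\top)X+W\tilde V+p(N\tilde V+H_TY\Sigma^{-1}).$$
The last term has spectral norm $O(p\varepsilon\gamma)$, and $p(I+UU^\top)+D\succeq pI$. Therefore $\|\hat X\|\le2\|\hat W\|/p+C\varepsilon\hat\gamma$. The same bound holds for $\hat Y$. With (17), we obtain
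$$\hat\gamma\lesssim\|\hat W\|/p\lesssim\sigma\sqrt{n/p}+\hat\rho\sqrt{\mu r/p}. \tag{19}$$

*Step 3: the constraint is inactive.* Fix a row $i$, and let $x_i,u_i$ be the $i$th rows of $X,U$. Put $F_i=\frac12\sum_{j\in\Omega_i}(H_{ij}-E_{ij})^2$. Let $\vartheta'$ be the lexicographically first minimizer of $F-F_i$ on $\mathcal C\cap\{x_i=0\}$. Primes denote values at $\vartheta'$. This point is independent of $\Omega_i$ and of the $i$th row of $E$.

Let $\Delta=\hat\vartheta-\vartheta'$. Optimality of $\hat\vartheta$ gives $\langle\nabla F(\hat\vartheta),\Delta\rangle\le0$. Optimality of $\vartheta'$ shows that the blocks other than $x_i$ contribute a nonnegative amount to $\langle\nabla(F-F_i)(\vartheta'),\Delta\rangle$. The $x_i$ block of that gradient is $p\,\Gamma'^\top u_i$, of norm at most $p\nu\gamma'$. Strong convexity of $F$ now gives
$$\tfrac p2\|\Delta\|_F\le\|\nabla F_i(\vartheta')\|_F+p\nu\gamma'. \tag{20}$$

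The $i$th row of $H'$ is $h=Y'u_i$. Let $z=(E_{ij})_{j\in\Omega_i}$ and $e=h_{\Omega_i}-z$. Differentiating $F_i$ gives
$$\|\nabla F_i(\vartheta')\|_F\le\|(\tilde V'_{\Omega_i})^\top e\|+\nu\|e\| .$$
By (8) and Lemma 1(a), $\|\tilde V'_{\Omega_i}\|\le2\sqrt p$. By Lemma 1(d), $\|z\|\lesssim\sigma\sqrt{np}$. By independence, Bernstein's inequality and Gaussian concentration give, with probability at least $1-Cn^{-10}$,
$$\|h_{\Omega_i}\|^2\lesssim p\nu^2\gamma'^2+\nu^2\rho'^2\log n,\qquad\|(\tilde V'_{\Omega_i})^\top z\|\lesssim\sigma\|\tilde V'_{\Omega_i}\|\sqrt{r+\log n}.$$
Substituting in (20) and using $\nu\le\sqrt p$,
$$\|\Delta\|_F\lesssim\sigma\sqrt{\frac{\mu r+\log n}p}+\nu\gamma'+\nu\sqrt{\frac{\log n}p}\,\rho' .$$
We have $\gamma'\le\hat\gamma+2\|\Delta\|_F$ and $\rho'\le\hat\rho+\|\Delta\|_F$. Since $\nu\sqrt{\log n/p}\le C_0^{-1/2}$, the terms in $\|\Delta\|_F$ can be absorbed on the left.

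Now $\|\hat x_i\|\le\|\Delta\|_F$. The same argument applies to each row of $\hat Y$, by leaving out a column. Take a union bound, maximize over all $2n$ rows, and absorb the term in $\hat\rho$. This gives
$$\hat\rho\lesssim\sigma\sqrt{(\mu r+\log n)/p}+\nu\hat\gamma .$$
By (18), $\nu\hat\gamma\lesssim\sigma\sqrt{\mu r^2/p}$. By (19), also $\nu\hat\gamma\lesssim\sigma\sqrt{\mu r/p}+\hat\rho\,\mu r/\sqrt{np}$, and the last term can be absorbed when $np\ge C_0\mu^2r^2$. In both cases of the definition of $\chi$,
$$\hat\rho\lesssim\sigma\sqrt{(\chi+\log n)/p}. \tag{21}$$
By (9), $\hat\rho<\varepsilon/\sqrt n$ when $c_0$ is small. So $\hat\vartheta$ is an interior point and $\nabla F(\hat\vartheta)=0$.

*Step 4: global optimality.* From now on, all quantities are evaluated at $\hat\vartheta$. Computing $\tilde U^\top G\tilde V$ from each equation in (15) gives
$$(\tilde U^\top U)\Gamma+\Gamma(V^\top\tilde V)=0 .$$
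Both matrices in parentheses are within $\varepsilon$ of the identity, so $\Gamma=0$. Thus $G\tilde V=0$ and $G^\top\tilde U=0$.

Let $\widehat L=\tilde U\Sigma\tilde V^\top$. Its residual is $R=-G$. By (17) and (19),
$$\|R\|\le2p\hat\gamma+\|W\|\lesssim\varepsilon p/\sqrt\Lambda .$$
So Theorem 6 applies with $\tilde L=\widehat L$. Part (b) gives $f(L)-f(\widehat L)\ge p\eta^2/2$ for every $L$ of rank at most $r$. By part (a), either $\eta^2\ge cp/\Lambda$, or the exceptional sets are empty and $\|L-\widehat L\|_F\lesssim\eta$. This proves (11). In particular, $\widehat L$ is the unique minimizer of (1).

*Step 5: the error bounds.* Stationarity gives
$$\langle\mathcal P_\Omega(H_T+N-E),\,H_T+2N\rangle=\langle G,X\tilde V^\top+\tilde UY^\top\rangle=0.$$
Since $\Gamma=0$, (16) gives $\|\hat\vartheta\|_F\le\|H_T\|_F$. With (6) and Lemma 1(d), it follows that
$$\|N\|_F\le\varepsilon\|H_T\|_F,\qquad\|\mathcal P_\Omega N\|_F\le\varepsilon\sqrt{2p}\,\|H_T\|_F,\qquad|\langle\mathcal P_\Omega E,N\rangle|\lesssim\varepsilon p\|H_T\|_F^2.$$
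Lemma 1(c) now yields
$$(1-C\varepsilon)\,p\,\|H_T\|_F\le\|\mathcal P_T\mathcal P_\Omega E\|_F .$$
Given $\Omega$, the matrix $\mathcal P_T\mathcal P_\Omega E$ is a centered Gaussian element of $T$ with covariance at most $(1+\varepsilon)p\sigma^2\mathcal P_T$. With probability at least $1-n^{-10}$, its norm is at most
$$\sigma\sqrt{(1+\varepsilon)p}\,\Big(\sqrt{r(2n-r)}+C\sqrt{\log n}\Big).$$
For $C_0$ large we have $\log n\le\varepsilon^2n$. Together with $\|H\|_F\le(1+\varepsilon)\|H_T\|_F$, this proves the first bound in (10). The second follows from (21) and $\|H\|_{\max}\le2\nu\hat\rho+\hat\rho^2\le3\nu\hat\rho$.

We used $O(n)$ events, each failing with probability $O(n^{-10})$. The total failure probability is therefore at most $n^{-8}$. ∎
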